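# How Far Can Gibbs Correctors Be Improved? Lower Bounds for Discrete Diffusion on Rapidly Mixing Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gibbs correctors, a uniform-rate discrete diffusion model reaches accuracy $\varepsilon$ using $\mathrm{polylog}(d/\varepsilon)/\rho_*$ score evaluations at polylogarithmically many noise levels. Here $\rho_*\le 1/d$ is the worst convergence rate of the Gibbs sampler along the noise path. We prove that the factor $1/\rho_*$ is optimal, up to logarithms, among all samplers that use polylogarithmically many levels. In particular, they need $\widetilde\Omega(d)$ evaluations even when the Gibbs sampler mixes optimally and the scores are bounded and accurate at every point. With no restriction on the levels, $\widetilde\Omega(\min\{\rho_*^{-1/4},\sqrt d\})$ evaluations are still necessary, so an optimal spectral gap does not permit a polylogarithmic cost. Finally, if the scores are accurate only on average, the worst-case lower bound $\widetilde\Omega(\sqrt d)$ already holds for optimally mixing targets. This follows from an example that combines a dimension-free entropy tensorization constant with a critical window of width $\widetilde O(d^{-1/2})$.

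## 1 Introduction

The cost of sampling from a discrete diffusion model is measured by the number of score evaluations. Liang, Shroff and Liang [1] observed that the concrete score determines the single-site conditionals of each noised distribution, so a Gibbs sampler can serve as a corrector. Their algorithm, GADD, visits polylogarithmically many noise levels and makes $\widetilde O(1/\rho_*)$ evaluations, where $\rho_*$ is the worst convergence rate of the Gibbs sampler along the path.

The dependence on the accuracy is then polylogarithmic, and the remaining cost is $1/\rho_*$, which is at least the dimension $d$. There are three reasons to expect that this can be reduced. Each evaluation returns $d$ conditionals, and a Gibbs step uses only one. The predictor may supply a warm start. And scores at higher noise levels carry global information that a local chain does not use.

Existing lower bounds do not decide the matter. Their targets are random codes, on which the Gibbs sampler does not mix, and their score estimates may be completely wrong away from the data. We therefore ask:

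*Question: When the Gibbs sampler converges at rate $\rho_*$ along the whole noise path, by how much can any score-based sampler improve on $1/\rho_*$ evaluations?*

### 1.1 Our Contributions

Our lower bounds apply to all adaptive randomized samplers. To our knowledge, they are the first polynomial lower bounds of this kind for discrete diffusion on rapidly mixing targets.

**Optimality of Gibbs Correctors:** A sampler that uses $N$ adaptively chosen levels needs $\widetilde\Omega(1/(\rho_*N^9))$ evaluations (Theorem 1). For polylogarithmic $N$ this matches GADD, including the factor $d$ contained in $1/\rho_*$.

**A Lower Bound for Every Sampler:** With arbitrarily many levels, $\widetilde\Omega(\min\{\rho_*^{-1/4},\sqrt d\})$ evaluations are necessary, even if the uniform distribution is a warm start (Theorem 2). On the same class, $\widetilde O(\rho_*^{-1/2})$ suffice at constant accuracy (Proposition 2).

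**The Role of Score Accuracy:** If the score error is measured under the noised data distribution, a sampler with polynomially many evaluations needs $\widetilde\Omega(\sqrt d)$ levels, even for optimally mixing targets (Theorem 3).

| Targets | Score accuracy | Levels | Evaluations | Reference |
|---|---|---|---|---|
| arbitrary | average | any | $\widetilde\Omega(\sqrt d)$ | [3] |
| entropy rate $\ge\rho$ | pointwise | polylog | $\widetilde O(1/\rho)$ | [1], Prop. 1 |
| entropy rate $\ge\rho$ | pointwise | polylog | $\widetilde\Omega(1/\rho)$ | **Theorem 1** |
| warm, gap $\ge\rho$ | pointwise | any | $\widetilde\Omega(\min\{\rho^{-1/4},\sqrt d\})$ | **Theorem 2** |
| warm, gap $\ge\rho$ | pointwise | any | $\widetilde O(\rho^{-1/2})$ | Prop. 2 |
| entropy rate $\ge 1/(4d)$ | average | any | $\widetilde\Omega(\sqrt d)$ | **Theorem 3** |

*Table 1: Cost of constant total variation error. The terms are defined in Sections 2–4.*

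### 1.2 Related Works

**Lower Bounds for Diffusion Samplers.** Xun and Price [2] proved that Gaussian diffusion needs $\widetilde\Omega(\sqrt d)$ noise levels within any polynomial budget. Chen and Wang [3, Theorem A.1] obtained the corresponding query bound for uniform-rate diffusion, which is the closest earlier result. The Gaussian problem has since been settled, including its dependence on the score error [4, 5]. The lower bound of [6] is specific to $\tau$-leaping. From [2, 3] we take the use of codes with narrow critical windows, and the coupling of a run with a run on an uninformative oracle. What we add are constructions that keep the target hidden while making it mix rapidly.

**Upper Bounds.** Gibbs correctors for uniform-rate models also appear in [8]. Predictors whose cost adapts to the total or dual total correlation are analyzed in [3, 7], and Proposition 2 is an application of that approach.

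**Mixing and Phase Transitions.** Ghio et al. [9] argued by statistical physics methods that the noise path can have a first-order transition even when Monte Carlo sampling is efficient. Proposition 3 is a rigorous example of this phenomenon. Its proof uses a cavity computation familiar from sparse graph codes [11]. Averaging over noise levels to obtain a Poincaré inequality is related to the tempering analysis of [10].

## 2 Preliminaries

### 2.1 Discrete Diffusion Sampling

We work on $\{\pm1\}^d$ with uniform distribution $U$, and identify distributions with their densities relative to $U$. The forward process flips each coordinate at rate $1/2$. Started from $q_0$, its law $q_t$ has density
$$x\mapsto \mathbb E_{y\sim q_0}\prod_{i=1}^d(1+e^{-t}y^ix^i).$$

A *score evaluation* at $(t,x)$ returns estimates $s_t(x^{\oplus i},x)$ of all $d$ ratios $q_t(x^{\oplus i})/q_t(x)$, where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped. For $Q,N\ge1$, a *$(Q,N)$-sampler* is a randomized adaptive algorithm that, in every run, makes at most $Q$ evaluations at no more than $N$ distinct values of $t\ge0$. Its computation is unrestricted. Its *error* is the total variation (TV) distance between its output law and $q_0$. Replacing $q_0$ by an early-stopped target $q_\delta$ changes the error by at most $d\delta/2$.

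We call $q$ *regular* if $q(x^{\oplus i})\le3q(x)$ for all $x,i$, and *warm* if $q\ge U/8$. Regularity is preserved by mixtures and by noising, and every $q_t$ with $t\ge1$ is regular. A regular distribution gives each point mass at least $4^{-d}$.

### 2.2 Random-Scan Gibbs Samplers

The Gibbs kernel $P$ of $q$ resamples a uniformly chosen coordinate from its conditional law. Write $\mathrm{Ent}f=\mathbb E f\log f-\mathbb Ef\log\mathbb Ef$. For $\Phi\in\{\mathrm{Var},\mathrm{Ent}\}$, let $A_\Phi(q)\ge1$ be the best constant in the approximate tensorization inequality [12]
$$\Phi(f)\le A_\Phi(q)\sum_{i=1}^d\mathbb E\,\Phi(f\mid x^{-i}),\qquad x\sim q.$$
The *spectral gap* of $P$ is $1/(dA_{\rm Var})$. We call $1/(dA_{\rm Ent})$ its *entropy rate*. Let $\rho_*$ and $\rho_*^{\rm ent}$ be the infima of these quantities over the path $(q_t)_{t\ge0}$. Then $\rho_*^{\rm ent}\le\rho_*\le1/d$. By the following data-processing property, both infima are attained at $t=0$.

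**Lemma 1.** Applying an independent channel to each coordinate does not increase $A_\Phi$.

The lemma also extends our lower bounds to every even vocabulary size: replace each sign by a uniform token from the corresponding half of the vocabulary.

In [1], the rate called the spectral gap is defined through Wasserstein contraction in the Hamming metric. We do not claim that our targets have this contraction property. It enters the analysis of [1] only through
$$\mathrm{TV}(\nu P^L,q_t)\le d(1-\rho)^L\,\mathrm{TV}(\nu,q_t),\tag{1}$$
which regular targets satisfy with $\rho=\rho_*^{\rm ent}/2$ when $d\ge3$ (Appendix E.5). Proposition 1 verifies the $\widetilde O(1/\rho)$ upper bound on exactly the classes used in Theorems 1 and 2.

### 2.3 List of Notations

We write $x^{-i}$ or $x^{-W}$ for $x$ with the indicated coordinates removed, $vx$ for the coordinatewise product, and $\mathrm{Ham}$ for Hamming distance. We set $|\nabla f(x)|^2=\sum_i(f(x^{\oplus i})-f(x))^2$. The letters $c,C$ denote positive absolute constants that may change between lines. Constants with subscript $a$ or $w$ depend on that parameter. The symbols $\widetilde O,\widetilde\Omega$ hide polylogarithmic factors in $d$, $1/\rho$ and the accuracy parameters.

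## 3 Lower Bounds with Pointwise Accurate Scores

### 3.1 What Gibbs Correctors Achieve

**Assumption 1 (pointwise accuracy).** For all $t,x,i$, we have $s_t(x^{\oplus i},x)\in[1/3,3]$ and
$$\left|\log s_t(x^{\oplus i},x)-\log\frac{q_t(x^{\oplus i})}{q_t(x)}\right|\le\eta.$$

For regular targets this implies both score assumptions of [1], with $M=3$ and $\varepsilon_{\rm est}\le2d\eta$, whichever law the error is averaged under. The next statement is standard.

**Proposition 1.** Let $q_0$ be regular and let Assumption 1 hold. Then $L$ Gibbs corrector steps at level $t$ reach TV distance at most $\varepsilon+L\eta$ from $q_t$ in either of the following cases:

- (a) $\rho_*^{\rm ent}\ge\rho$, the start is arbitrary, and $L\ge\rho^{-1}\log(d/\varepsilon^2)$;
- (b) $\rho_*\ge\rho$, $q_0$ is warm, the start is $U$, and $L\ge\rho^{-1}\log(2/\varepsilon)$.

### 3.2 Optimality with Few Noise Levels

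In Theorems 1 and 2, let $0<\rho\le1/(4d)$, $0<\eta\le1/2$ and $\Lambda=\log\frac1{\rho\eta}$.

**Theorem 1 (Optimality of Gibbs correctors).** Let $d\ge CN^3\Lambda$. Suppose that a $(Q,N)$-sampler has error below $1/2$ for every regular target with $\rho_*^{\rm ent}\ge\rho$ and every estimate satisfying Assumption 1. Then
$$Q\ge\frac{c}{\rho\,N^9\Lambda^4}.$$

Take $\rho$, $\eta$ and $\varepsilon$ inverse polynomial in $d$, with $\eta$ small enough for Proposition 1. The optimal cost with polylogarithmically many levels is then $\widetilde\Theta(1/\rho)$, and GADD attains it. Parallel updates, Metropolis filters, nonreversible chains and better predictors can save only logarithmic factors in the worst case.

The theorem is not limited to polynomial parameters. It gives $Q\ge\rho^{-1+o(1)}$ whenever $N$ and $\Lambda$ are $d^{o(1)}$. We have not optimized the power of $N$.

### 3.3 Arbitrarily Many Noise Levels

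**Theorem 2 (Lower bound for every sampler).** Suppose that a sampler with at most $Q$ evaluations has error below $1/2$ for every regular warm target with $\rho_*\ge\rho$ and every estimate satisfying Assumption 1. Then
$$Q\ge c\,\frac{\min\{\rho^{-1/4},\sqrt d\}}{\sqrt\Lambda}.$$
If the class is restricted to $\rho_*^{\rm ent}\ge\rho$, the same holds with $\rho^{-1/6}$ in place of $\rho^{-1/4}$.

Thus $\widetilde\Omega(d^{1/4})$ evaluations are needed at the optimal gap, and $\widetilde\Omega(\sqrt d)$ at gap $d^{-2}$. The latter strengthens the lower bound of [3] both in the class of targets and in the accuracy of the scores.

Additional levels do give a polynomial saving.

**Proposition 2.** Let $q_0$ be regular, let $D_0\ge\max\{1,\mathrm{KL}(q_0\|U)\}$ be given, and let Assumption 1 hold with $\eta\le(\varepsilon/d)^3$, where $\varepsilon<1/2$. Tweedie $\tau$-leaping [14] on a geometric grid has error $O(\varepsilon)$ with $O(D_0\varepsilon^{-2}\log(d/\varepsilon))$ evaluations. If $q_0$ is warm and $\rho_*\ge\rho$, one may take $D_0=4\rho^{-1/2}$.

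For warm targets with $d^{-2}\le\rho\le1/(4d)$, the best exponent of $1/\rho$ therefore lies between $1/4$ and $1/2$. Also, the targets constructed for Theorem 1 have $\mathrm{KL}(q_0\|U)=O(N^3\Lambda)$. So $\widetilde O(N^3)$ predictor steps can sample them, although a sampler confined to $N$ levels needs $\widetilde\Omega(1/(\rho N^9))$ evaluations.

### 3.4 Proof Sketch of Theorems 1 and 2

Complete proofs are in Appendices A–C and E.

**Step 1: Making a Code Mix (Lemmas 3 and 4).** We start from a code in dimension $m$ whose noised density $g_\tau$ changes from nearly singular to nearly uniform in a window of width $\widetilde O(m^{-1/2})$. Averaging $g_\tau$ over $\tau$ gives a density with relaxation time $O(m^2)$, because the forward process itself connects each codeword to the uniform distribution.

**Step 2: Hiding Mass.** For Theorem 1, we average $K$ translates of this density and give one translate extra weight. Outside its critical window, an evaluation can test at most $m$ translates. A product of $10N$ such blocks with disjoint windows defeats any adaptive choice of $N$ levels. For Theorem 2, we truncate the random noise time at a hidden value $u$. Away from a narrow window, this multiplies the density by a locally constant factor, which cancels in the score.

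**Step 3: Lifting by Parities (Lemma 2).** We replace each coordinate by a parity of fresh coordinates. This gives the sampler no new information. It increases the relaxation time by at most a factor of two and an additive $3d$, so a hard instance with relaxation time $O(d)$ becomes an optimally mixing one.

## 4 Lower Bound with Scores Accurate on Average

The error assumption in [1] involves the law of the corrector chain. Training instead controls the error under $q_t$.

**Assumption 2 (average accuracy).** All estimates lie in $[1/3,3]$, and for all $t,i$,
$$\mathbb E_{x\sim q_t}\left|s_t(x^{\oplus i},x)-\frac{q_t(x^{\oplus i})}{q_t(x)}\right|\le\eta.$$

For regular targets, this implies score-entropy loss $O(d\eta)$ at every level.

**Theorem 3.** For every $a\ge1$ there is $c_a>0$ such that the following holds for all large $d$. Every $(Q,N)$-sampler with $Q\le d^a$ and $N\le c_a\sqrt d/\log^2d$ has error at least $0.99$ on some regular target with $\rho_*^{\rm ent}\ge1/(4d)$, for some estimate satisfying Assumption 2 with $\eta=d^{-a}$.

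Under average accuracy, GADD can therefore fail on an optimally mixing target with any polynomial number of corrector steps. The theorem rests on the following example.

**Proposition 3 (Optimal mixing with a narrow critical window).** For every $a\ge1$ and all large $m$, there are a regular $\pi$ on $\{\pm1\}^m$ and $\tau_*\in[1/4,3]$ such that $A_{\rm Ent}(\pi)\le C_a$ and
$$\mathrm{TV}(\pi_\tau,U)\ge1-m^{-a}\quad\text{for }\tau\le\tau_*,$$
$$\mathrm{TV}(\pi_\tau,U)\le m^{-a}\quad\text{for }\tau\ge\tau_*+C_a\frac{\log^2m}{\sqrt m}.$$

The example is a noisy low-density generator-matrix code. It mixes because changing one latent bit changes the conditional law only moderately. Its transition is sharp because its relative entropy satisfies a differential inequality with rate about $\sqrt m$. Appendix D gives the proofs.

## 5 Conclusion

With polylogarithmically many noise levels, Gibbs correctors are optimal up to logarithmic factors. More levels can reduce the cost, but it remains polynomial in $d$ even under optimal mixing. We have not determined the exact exponent between $1/4$ and $1/2$ for warm targets. Our results also leave open the case of scores known to infinite precision, and the class of targets with Hamming–Wasserstein contraction.

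## References

[1] Y. Liang, N. Shroff, Y. Liang. From scores to Gibbs correctors: Accelerating uniform-rate discrete diffusion models. arXiv:2605.27352.

[2] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[3] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

[4] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[5] Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

[6] D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.

[7] M. J. Wainwright. The information geometry of product-reference discrete diffusion. arXiv:2608.28949.

[8] S. Gourevitch et al. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765.

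[9] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks: A spin-glass perspective. arXiv:2308.14085.

[10] Y. Qin, A. Risteski. Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions. arXiv:2306.09332.

[11] A. Montanari. Tight bounds for LDPC and LDGM codes under MAP decoding. *IEEE Trans. Inform. Theory*, 2005.

[12] P. Caputo, G. Menz, P. Tetali. Approximate tensorization of entropy at high temperature. *Ann. Fac. Sci. Toulouse*, 2015.

[13] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.

[14] A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*, 2024.

# Appendix

## A Common Ingredients

We use the following standard facts for $\Phi\in\{\mathrm{Var},\mathrm{Ent}\}$, also in conditional form.

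**(F1)** For $\sigma$-fields $\mathcal G\subset\mathcal G'$,
$$\mathbb E\Phi(f\mid\mathcal G)=\mathbb E\Phi(f\mid\mathcal G')+\mathbb E\Phi(\mathbb E[f\mid\mathcal G']\mid\mathcal G).$$
In particular, further conditioning decreases $\mathbb E\Phi$.

**(F2)** If $f$ is a function of independent blocks $y_j$, then $\Phi(f)\le\sum_j\mathbb E\Phi(f\mid y_{-j})$. If $y$ and $z$ are independent, convexity gives $\Phi(\mathbb E[f\mid z])\le\mathbb E\Phi(f\mid y)$.

**(F3)** (Holley–Stroock.) If $\max q/\min q\le3$, then $A_\Phi(q)\le3$. Indeed, $\mathbb E\Phi(f\mid\mathcal G)$ is the minimum over $\mathcal G$-measurable $\varphi$ of the expectation of a nonnegative loss, namely $(f-\varphi)^2$ or $f\log(f/\varphi)-f+\varphi$. Both sides of the tensorization inequality can thus be compared with those for $U$.

**(F4)** For $f\ge0$, $\mathrm{Var}\sqrt f\le\mathbb E(\sqrt f-\sqrt{\mathbb Ef})^2\le\mathrm{Ent}f$. If the smallest atom $q_{\min}$ is at most $1/4$, then $\mathrm{Ent}f\le2\log(1/q_{\min})\mathrm{Var}\sqrt f$ by [13, Appendix]. Hence $A_{\rm Ent}\le3mA_{\rm Var}$ for regular distributions on $\{\pm1\}^m$ with $m\ge2$.

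The next three lemmas are proved in Appendix E.

For $m\le d$, choose disjoint sets $W_1,\dots,W_m\subset[d]$ of size $n=\lfloor d/m\rfloor$, and put $z^j(x)=\prod_{i\in W_j}x^i$. The *lift* of a density $h$ on $\{\pm1\}^m$ is $h\circ z$.

**Lemma 2 (Parity lifting).** Lifting preserves regularity, warmness and the relative entropy to $U$. If $q$ is the lift of a regular $\pi$, then
$$dA_\Phi(q)\le2mA_\Phi(\pi)+3d.$$
Under either accuracy assumption, a $(Q,N)$-sampler for the lifts of a family gives a $(Q,N)$-sampler for that family with no larger error.

Let $V$ be uniform on $[1,11]$. For a path of noised densities $g_\tau$, define
$$H_t=\mathbb E_V\,g_{t+V},\qquad H_t^u=\mathbb E_V\,g_{t+\min\{V,u\}}.$$

**Lemma 3 (A code with pointwise estimates).** There is an absolute constant $C_0$ with the following property. Suppose that $m\ge2$, $0<\zeta\le1/m$ and
$$\Delta:=C_0\sqrt{\log(1/\zeta)/m}\le1/10.$$
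Then some distribution on $\{\pm1\}^m$ has noised densities $g_\tau$ that satisfy the following.

(a) $H_t\ge1/2$ for all $t\ge0$, and $g_{11}\le2$.

(b) There is a set $\mathcal B$ with $U(\mathcal B)\le\zeta$ such that
$$|g_\tau(y)-\mathbf 1\{\tau>3\}|\le3\zeta$$
whenever $x\notin\mathcal B$, $\mathrm{Ham}(x,y)\le1$, $\tau\ge1$ and $|\tau-3|\ge\Delta$.

(c) There is a function $\hat u(t,x)$ such that, whenever $u\in[1,2]$ and $|u-\hat u(t,x)|\ge3\Delta$,
$$\left|\frac{H_t^u(y)}{H_t(y)}-\mathbf 1\{u>\hat u(t,x)\}\right|\le12\zeta\qquad\text{for }\mathrm{Ham}(x,y)\le1.$$
If moreover $t=0$, then $g_u(x)\le5\zeta H_0(x)$.

By taking $C_0$ large, we may assume that $m$ exceeds any fixed constant whenever the lemma applies.

**Lemma 4 (Mixing of noise averages).** In the setting of Lemma 3, let $h$ be a mixture of densities $g_\tau(v\,\cdot)$ with $\tau\in[1,11]$. Suppose that $h\ge\beta H_0(v\,\cdot)$ for every $v$ that occurs. Then $h$ is regular, $A_{\rm Var}(h)\le Cm/\beta$, and $A_{\rm Ent}(h)\le Cm^2/\beta$.

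## B Proof of Theorem 1

Suppose that $Q<c/(\rho N^9\Lambda^4)$. With a small absolute constant $c_1$, set
$$\zeta=\rho\eta,\qquad J=10N,\qquad m=\lceil4C_0^2J^2\Lambda\rceil,\qquad K=\left\lfloor\frac{c_1}{\rho Jm^3}\right\rfloor.$$
For suitable constants in the theorem, we have $Jm\le d$, $\zeta\le1/m$, $\Delta\le1/(2J)$, $K\zeta\le1/4$ and $K\ge10(Q+1)m$. Apply Lemma 3.

### Step 1: The Targets

Draw $v_1,\dots,v_K$ independently and uniformly from $\{\pm1\}^m$. For fixed $x$, the probability that $v_kx\in\mathcal B$ for at least $m$ indices is at most $(K\zeta)^m\le4^{-m}$. By a union bound we can fix the $v_k$ so that
$$\#\{k:v_kx\in\mathcal B\}\le m\qquad\text{for every }x.\tag{2}$$

Let $\bar H_t(x)=K^{-1}\sum_kH_t(v_kx)$ and $u_j=1+j/J$. For $\mathbf k\in[K]^J$, define a density on $J$ blocks $x_1,\dots,x_J\in\{\pm1\}^m$ by
$$\pi^{\mathbf k}(x)=\prod_{j=1}^J\left[\tfrac14\bar H_0(x_j)+\tfrac34g_{u_j}(v_{k_j}x_j)\right].$$
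By (F2) and Lemma 4 with $\beta=1/(4K)$, this density is regular and has $A_{\rm Ent}\le CKm^2$. Its lift satisfies
$$dA_{\rm Ent}\le2CKJm^3+3d\le1/\rho$$
when $c_1$ is small. By Lemma 1, the lift has $\rho_*^{\rm ent}\ge\rho$. By Lemma 2, it suffices to show that every $(Q,N)$-sampler fails on some $\pi^{\mathbf k}$.

### Step 2: The Score Estimates

The windows $I_j=\{t:|u_j+t-3|<\Delta\}$ are disjoint. At a query $(t,x)$, return the exact scores of block $j$ if $t\in I_j$ or $v_{k_j}x_j\in\mathcal B$. Otherwise return the ratios at $x_j$ of the function
$$\tilde h_{j,t}=\tfrac14\bar H_t+\tfrac34\mathbf 1\{u_j+t>3\},$$
which does not depend on $\mathbf k$. We call this the default answer.

Default ratios lie in $[1/3,3]$, and $\tilde h_{j,t}\ge1/8$. When the default is used, Lemma 3(b) shows that the true block density is $(1\pm18\zeta)\tilde h_{j,t}$ at $x_j$ and all its neighbors. The logarithmic error is thus $O(\zeta)$. This is at most $\eta$, because $\zeta\le\eta/(4d)$ and $d$ is large. So Assumption 1 holds.

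### Step 3: The Sampler Misses Most Blocks

Let $\mathbf k$ be uniform, and let $\hat x$ be the output. Fix $j$, the sampler's random seed, and all $k_{j'}$ with $j'\ne j$. Consider a reference run in which block $j$ always receives the default answer, stopped at the first query with $t\in I_j$ if there is one.

This run does not depend on $k_j$. It produces at most $Q+1$ points, counting the output. By (2), for all but $(Q+1)m$ values of $k_j$, none of these points has $v_{k_j}x_j\in\mathcal B$. For those values, the true run agrees with the reference run until the latter stops. Hence
$$\mathbb P(v_{k_j}\hat x_j\in\mathcal B)\le\mathbb P(\text{the true run queries a level in }I_j)+\frac{(Q+1)m}{K}.$$

Each run visits at most $N$ windows. The $[0,1]$-valued statistic
$$f_{\mathbf k}(x)=\frac1J\sum_j\mathbf 1\{v_{k_j}x_j\in\mathcal B\}$$
therefore satisfies $\mathbb Ef_{\mathbf k}(\hat x)\le N/J+0.1=0.2$.

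On the other hand, $u_j\le2$, so Lemma 3(b) shows that $g_{u_j}$ gives $\mathcal B$ mass at least $1-3\zeta$. Thus $\mathbb E_{\pi^{\mathbf k}}f_{\mathbf k}\ge\frac34(1-3\zeta)\ge0.7$ for every $\mathbf k$. For some $\mathbf k$ the error is at least $1/2$. ∎

## C Proof of Theorem 2

Set $\zeta=\rho\eta$ and $m=\min\{d,\lfloor c_2\rho^{-1/2}\rfloor\}$, with $c_2$ a small absolute constant. Suppose that $Q$ is below the claimed bound. For small $c$, Lemma 3 then applies and $6\Delta(Q+1)\le0.1$.

### Step 1: The Targets

For $u\in[1,2]$, let
$$\pi^u=\tfrac14H_0+\tfrac34H_0^u.$$
This density is warm by Lemma 3(a). By Lemma 4 it is regular with $A_{\rm Var}\le Cm$. Its lift has $dA_{\rm Var}\le2Cm^2+3d\le1/\rho$, and hence $\rho_*\ge\rho$.

For the entropy version, take $m=\min\{d,\lfloor c_2\rho^{-1/3}\rfloor\}$ and use $A_{\rm Ent}\le Cm^2$. The rest of the proof is unchanged.

### Step 2: The Score Estimates

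At $(t,x)$, return the exact scores if $|u-\hat u(t,x)|<3\Delta$, and the scores of $H_t$ otherwise. We have
$$\pi_t^u=H_t\left(\tfrac14+\tfrac34H_t^u/H_t\right).$$
When the scores of $H_t$ are returned, Lemma 3(c) shows that the bracket is within $9\zeta$ of the same constant, either $1/4$ or $1$, at $x$ and all its neighbors. The logarithmic error is $O(\zeta)\le\eta$, so Assumption 1 holds.

### Step 3: The Sampler Misses the Hidden Time

Let $u$ be uniform on $[1,2]$. Consider the reference run that always receives the scores of $H_t$, and count its output as a final query at $t=0$. This run is independent of $u$.

With probability at least $1-6\Delta(Q+1)\ge0.9$, all its queries satisfy $|u-\hat u(t,x)|\ge3\Delta$. In that case the true run is identical, and its output lies outside
$$E_u=\{x:|u-\hat u(0,x)|<3\Delta\}.$$

By Lemma 3(c), $g_u$ gives $E_u$ mass at least $1-5\zeta$. The weight of $g_u$ in $\pi^u$ is $\frac34\mathbb P(V\ge u)\ge0.675$, so $\pi^u(E_u)\ge0.6$. For some $u$ the error is at least $1/2$. Lemma 2 transfers this to dimension $d$. ∎

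## D Proof of Theorem 3

Steps 1 and 2 prove Proposition 3, and Step 3 deduces the theorem.

Fix a large even integer $w\ge10$, depending on $a$. Put
$$k=\lfloor m/\log m\rfloor,\qquad\theta_\tau=2\sqrt{k/m}\,e^{-\tau}.$$
For large $m$ we have $\theta_0\le1/2$. Draw tuples $T_1,\dots,T_m$ independently and uniformly from $[k]^w$, and let $\chi_j(\xi)=\prod_{i\in T_j}\xi^i$, with multiplicity.

Given $T=(T_j)$, let $\pi_\tau$ be the law of
$$x^j=\chi_j(\xi)e^j,\qquad j\in[m],$$
where $\xi$ is uniform on $\{\pm1\}^k$ and the $e^j$ are independent signs of mean $\theta_\tau$. This is the noise path of $\pi=\pi_0$. As a mixture of regular product laws, $\pi$ is regular.

### Step 1: Optimal Mixing

Let $\Gamma_i=\{j:i\in T_j\}$. By a Chernoff bound, $\max_i|\Gamma_i|\le2mw/k$ with probability at least $1-km^{-w/3}$. Fix such a $T$.

For $f=f(x)\ge0$, write $\mathcal E_j=\mathbb E\,\mathrm{Ent}(f\mid x^{-j})$ and $f_i=\mathbb E[f\mid\xi,x^{-\Gamma_i}]$. The coordinates of $x$ are independent given $\xi$, and $\xi^i$ is independent of $(\xi^{-i},x^{-\Gamma_i})$. So (F1) and (F2) give
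$$\mathrm{Ent}f=\mathbb E\,\mathrm{Ent}(f\mid\xi)+\mathrm{Ent}(\mathbb E[f\mid\xi])\le\sum_j\mathcal E_j+\sum_i\mathbb E\,\mathrm{Ent}(f_i\mid\xi^{-i},x^{-\Gamma_i}).\tag{3}$$

Condition on $(\xi^{-i},x^{-\Gamma_i})$, and let $P_\pm$ be the product law of $x^{\Gamma_i}$ when $\xi^i=\pm1$. By Cauchy–Schwarz,
$$\sum\min\{P_+,P_-\}\ge\tfrac12\Big(\sum\sqrt{P_+P_-}\Big)^2\ge\tfrac12(1-\theta_0^2)^{|\Gamma_i|}\ge\tfrac12e^{-16w}=:\beta.$$
Let $r_\pm=(\mathbb E_{P_\pm}f)^{1/2}$. Integrate $(r_+-r_-)^2\le2\sum_\pm(\sqrt f-r_\pm)^2$ against $\min\{P_+,P_-\}$ and use (F4) to obtain
$$\beta(r_+-r_-)^2\le2\sum_\pm\mathrm{Ent}_{P_\pm}f.$$

The two-point log-Sobolev inequality bounds the conditional entropy of $f_i$ by $\frac12(r_+-r_-)^2$. Applying (F2) to $P_\pm$ and then (F1), the $i$-th term in the last sum of (3) is at most $(2/\beta)\sum_{j\in\Gamma_i}\mathcal E_j$. Each $j$ lies in at most $w$ sets $\Gamma_i$. Hence $A_{\rm Ent}(\pi)\le1+2w/\beta$.

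### Step 2: A Narrow Critical Window

Expectations now include $T$. Write $\theta=\theta_\tau$. The density of $\pi_\tau$ at its own sample is
$$Z=2^{-k}\sum_{y\in\{\pm1\}^k}\prod_j(1+\theta e^j\chi_j(y)).$$
Let $D(\tau)=\mathbb E\log Z=\mathbb E_T\mathrm{KL}(\pi_\tau\|U)$. This function is smooth, nonnegative and nonincreasing.

With $\bar y=k^{-1}\sum_iy^i$, split $Z=Z_0+Z_1$, where $Z_0$ collects the terms with $|\bar y|\le1/2$. Set $\alpha(\tau)=\mathbb E[Z_1/Z]$.

*Concentration.* Changing one pair $(T_j,e^j)$ changes $\log Z$ by at most $3\theta_0$. With $b=\sqrt{18wk\log m}$, McDiarmid's inequality gives
$$\mathbb P(|\log Z-D|>b)\le2m^{-w}.\tag{4}$$

*First moments.* The term $y=\mathbf 1$ gives $D(\tau)\ge m\theta^2/2-k\log2$, so $D(1/4)\ge k/2$.

For fixed $y$, the product in $Z$ has mean $(1+\theta^2\bar y^w)^m\le\exp(4ke^{-2\tau}\bar y^w)$. The exponent is at most $k\bar y^2/16$ if $|\bar y|\le1/2$ or $\tau\ge3$. Since $\sqrt k\,\bar y$ is $1$-sub-Gaussian for uniform $y$,
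$$4k\,\mathbb E_y\big[\bar y^we^{k\bar y^2/16}\big]\le C_wk^{1-w/2}=:\zeta.$$
Using $e^z\le1+ze^z$, we conclude that $\mathbb EZ_0\le1+\zeta$ for all $\tau$, and that $D(3)\le\log(1+\zeta)\le\zeta$.

*Bounding $D$ by $\alpha$.* Write $\log Z=(Z_0/Z)\log Z+(Z_1/Z)\log Z$. Since $\log Z\le Z-1$, the first term has mean at most $\mathbb EZ_0-(1-\alpha)\le\zeta+\alpha$. By (4) and $\log Z\le m$, the second has mean at most $\alpha(D+b)+2m^{1-w}$. For large $m$ this gives
$$D\le2\zeta+\alpha(D+b+1).\tag{5}$$

*Bounding $\alpha$ by $-D'$.* Temporarily give coordinate $j$ its own bias $\vartheta$, and let $\mu_j=\mathbb E[\chi_j(\xi)\mid T,x^{-j}]$. By the chain rule, $D$ is a term independent of $\vartheta$ plus $\mathbb E\phi(\vartheta\mu_j)$, where
$$\phi(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z).$$
The law of $\mu_j$ does not depend on $\vartheta$. So the derivative at $\vartheta=\theta$ is $\mathbb E[\mu_j\operatorname{artanh}(\theta\mu_j)]\ge\theta\,\mathbb E\mu_j^2$.

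Let $\xi'$ be a conditionally independent sample from the posterior of $\xi$ given $(T,x^{-j})$, and let $y=\xi\xi'$. Given $T$ and $e$, the law of $y$ is proportional to $\prod_{j'\ne j}(1+\theta e^{j'}\chi_{j'}(y))$. In particular, $y$ is independent of $T_j$. Restoring the missing factor changes probabilities by a factor of at most $3$. Since $w$ is even,
$$\mathbb E\mu_j^2=\mathbb E\chi_j(y)=\mathbb E\bar y^w\ge2^{-w}\alpha/3.$$
Summing over $j$ and using $d\theta/d\tau=-\theta$, we obtain
$$-D'(\tau)\ge c_wk\,\alpha(\tau)\qquad\text{for }\tau\le4.\tag{6}$$

*The window.* For large $m$, choose $\tau_*\in(1/4,3)$ with $D(\tau_*)=2b$. At $\tau_*$, (4) gives
$$\mathbb E_T[1-\mathrm{TV}(\pi_{\tau_*},U)]=\mathbb E\min\{1,1/Z\}\le2m^{-w}+e^{-b}\le\zeta.$$
On $[\tau_*,4]$ we have $D+b+1\le4b$. So (5) and (6) imply
$$(D-2\zeta)'\le-\frac{c_wk}{4b}(D-2\zeta).$$
Therefore $D(\tau_*+\Delta)\le3\zeta$ for some $\Delta=O_w((b/k)\log m)=O_w(\log^2m/\sqrt m)$.

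By Markov's inequality, some $T$ satisfies the degree bound of Step 1 together with
$$1-\mathrm{TV}(\pi_{\tau_*},U)\le4\zeta,\qquad\mathrm{KL}(\pi_{\tau_*+\Delta}\|U)\le12\zeta.$$
Pinsker's inequality, data processing and a large enough choice of $w$ prove Proposition 3.

### Step 3: The Lower Bound

Apply Proposition 3 with exponent $a+1$ and $m=\lfloor d/(2C_{a+1})\rfloor$. Write $\gamma=m^{-a-1}$ and $\Delta=C_{a+1}\log^2m/\sqrt m$. Let $g_\tau$ be the density of $\pi_\tau$, and let $E_\tau=\{g_\tau\ge1\}$. For $\tau\le\tau_*$,
$$U(E_\tau)+\pi_\tau(E_\tau^c)=1-\mathrm{TV}(\pi_\tau,U)\le\gamma.\tag{7}$$

Draw $u\in[0,1/4]$ and $v\in\{\pm1\}^m$ independently and uniformly, and take the target $g_u(v\,\cdot)$. By Lemmas 1 and 2, its lift is regular and has $\rho_*^{\rm ent}\ge1/(4d)$.

At a query $(t,x)$, put $\tau=u+t$. Return the exact scores if $\tau_*<\tau<\tau_*+\Delta$, or if $\tau\le\tau_*$ and $vx\in E_\tau$. Otherwise return all ones.

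For $\tau\le\tau_*$, the average error is at most $2\gamma$ by (7). For $\tau\ge\tau_*+\Delta$, it equals $\mathbb E_U|g_\tau(x)-g_\tau(x^{\oplus i})|\le4\gamma$. So Assumption 2 holds with $\eta=d^{-a}$ for large $d$.

The reference run that always receives all ones is independent of $(u,v)$. Except with probability $4N\Delta+(Q+1)\gamma$, the true run agrees with it and has $v\hat x\notin E_u$. Under the target, $vx\in E_u$ with probability at least $1-\gamma$. For some $(u,v)$ the error is therefore at least
$$1-4N\Delta-(Q+2)\gamma\ge0.99,$$
provided $c_a$ is small and $d$ is large. Lemma 2 completes the proof. ∎

## E Proofs of Auxiliary Results

### E.1 Proof of Lemma 1

Let $X\sim q$, let $Y$ be the channel output, and let $A=A_\Phi(q)\ge1$. For $f=f(Y)$, put $f_i=\mathbb E[f\mid X,Y^{-i}]$. The coordinates of $Y$ are independent given $X$. Also, $X^i$ and $Y^{-i}$ are independent given $X^{-i}$. By (F1) and (F2),
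$$\begin{aligned}\Phi(f)&\le\sum_i\mathbb E\Phi(f\mid X,Y^{-i})+A\sum_i\mathbb E\Phi(\mathbb E[f\mid X]\mid X^{-i})\\&\le A\sum_i\big[\mathbb E\Phi(f\mid X,Y^{-i})+\mathbb E\Phi(f_i\mid X^{-i},Y^{-i})\big]\\&=A\sum_i\mathbb E\Phi(f\mid X^{-i},Y^{-i})\le A\sum_i\mathbb E\Phi(f\mid Y^{-i}).\qquad∎\end{aligned}$$

### E.2 Proof of Lemma 2

The map $z$ sends $U$ to $U$, and flipping one coordinate flips at most one parity. This proves the first claim.

A product of $n$ independent signs of mean $e^{-t}$ has mean $e^{-nt}$, so $q_t$ is the lift of $\pi_{nt}$. The score of $q_t$ at $x$ in a direction $i\in W_j$ is thus the score of $\pi_{nt}$ at $z(x)$ in direction $j$. In unused directions it is $1$. Lifting estimates by the same rule preserves both assumptions. We can therefore simulate a sampler for the lift and apply $z$ to its output.

For the inequality, write $\Phi(f)=\mathbb E\Phi(f\mid z)+\Phi(\mathbb E[f\mid z])$, and treat unused coordinates as singleton groups. Given $z$, the groups are independent. Given the coordinates outside a group $W$, the probabilities on $W$ differ by a factor of at most $3$. By (F1)–(F3),
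$$\mathbb E\Phi(f\mid z)\le\sum_W\mathbb E\Phi(f\mid x^{-W})\le3\sum_i\mathbb E\Phi(f\mid x^{-i}).$$

Next choose one representative $i_j\in W_j$ for each $j$, and let $y$ consist of all other coordinates. The map $x\mapsto(y,z)$ is a bijection, and $y$ is independent of $z\sim\pi$. Conditioning on $(y,z^{-j})$ is the same as conditioning on $x^{-i_j}$. Hence
$$\Phi(\mathbb E[f\mid z])\le\mathbb E\Phi(f\mid y)\le A_\Phi(\pi)\sum_j\mathbb E\Phi(f\mid x^{-i_j}).$$
Averaging over the representatives gives $A_\Phi(q)\le3+A_\Phi(\pi)/n$. Finally, $d/n\le2m$. ∎

### E.3 Proof of Lemma 3

All constants below are independent of $C_0$, which is chosen last. We repeatedly use $m\le1/\zeta$ and $m\ge m\Delta\ge m\Delta^2=C_0^2\log(1/\zeta)$.

**The code.** Let $p(\tau)=(1-e^{-\tau})/2$ and $r=\lfloor mp(3)\rfloor$. Take the empirical distribution of
$$n_0=\left\lceil\zeta^{-5}2^m\Big/\binom mr\right\rceil$$
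independent uniform words. Let $n_\ell(x)$ count the words at distance $\ell$ from $x$. Its mean $\lambda_\ell=n_0\binom m\ell2^{-m}$ satisfies
$$\lambda_r\ge\zeta^{-5},\qquad\lambda_\ell\le2\zeta^{-5}\gamma^{r-\ell}\quad(\ell\le r),\tag{8}$$
where $\gamma=p(3)/(1-p(3))<1$.

By Bernstein's inequality and a union bound, we can fix a code with
$$|n_\ell(x)-\lambda_\ell|\le2\sqrt{m\lambda_\ell}+2m\qquad\text{for all }x,\ell.$$
Every $x$ then has between $1$ and $\zeta^{-7}$ words within distance $r$. Let $\ell_x\le r$ be its distance to the code.

A word at distance $\ell$ contributes
$$\omega_\tau(\ell)=2^mp(\tau)^\ell(1-p(\tau))^{m-\ell}/n_0$$
to $g_\tau(x)$. This is nonincreasing in $\ell$. Moreover, $\lambda_\ell\omega_\tau(\ell)=\mathrm{bin}_\tau(\ell)$, the mass at $\ell$ of $\mathrm{Bin}(m,p(\tau))$. So $\omega_\tau(\ell)\le\zeta^5$ for $\ell\ge r$, and Cauchy–Schwarz gives
$$\sum_{\ell>r}|n_\ell(x)-\lambda_\ell|\,\omega_\tau(\ell)\le2m\zeta^{5/2}+2m^2\zeta^5\le\zeta.$$

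Define $G_\tau(x)=\sum_{\ell\le r}n_\ell(x)\omega_\tau(\ell)$ and $F(\tau)=\sum_{\ell>r}\mathrm{bin}_\tau(\ell)$. We have shown that, for all $\tau$ and $x$,
$$|g_\tau(x)-G_\tau(x)-F(\tau)|\le\zeta,\qquad\omega_\tau(\ell_x)\le G_\tau(x)\le\zeta^{-7}\omega_\tau(\ell_x).\tag{9}$$
The function $F$ is nondecreasing. By Hoeffding's inequality,
$$F(3-\Delta)\le\zeta,\qquad F(3+\Delta)\ge1-\zeta.\tag{10}$$

**Part (a).** For $\tau\ge4$, (9) and (10) give $g_\tau\ge1-2\zeta$. Hence $H_t\ge0.7(1-2\zeta)\ge1/2$.

Hoeffding's inequality also gives $n_0\ge\exp(me^{-6}/2)$. For $\tau\ge7$ it follows that $\omega_\tau(0)\le\exp(me^{-7}-me^{-6}/2)\le e^{-cm}$. Thus $G_\tau\le\zeta$, and
$$|g_\tau-1|\le3\zeta\qquad(\tau\ge7).\tag{11}$$

**Part (b).** Let $r_0=\lceil C_1\log(1/\zeta)\rceil$ and $\mathcal B=\{x:\ell_x\le r-r_0\}$. By (8), $U(\mathcal B)\le\sum_{\ell\le r-r_0}\lambda_\ell\le\zeta$ for a large absolute constant $C_1$.

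For $y$ and $\tau$ as in the statement, $\ell_y\ge r-r_0$. Consecutive values of $\omega_\tau$ have ratio at most $3$, since $\tau\ge1$. By Hoeffding's inequality,
$$G_\tau(y)\le\zeta^{-7}3^{r_0}\,\mathrm{bin}_\tau(r)\le\zeta^{-7}3^{r_0}e^{-cm\Delta^2}\le\zeta.$$
Now apply (9) and (10).

**Part (c).** Define $\sigma_x\in[0,3]$ by $p(\sigma_x)=\ell_x/m$, and set
$$\sigma=\max\{\sigma_x,1+t\},\qquad\hat u(t,x)=\sigma-t.$$
Flipping a coordinate changes $\hat u$ by at most $C/m\le\Delta$. It therefore suffices to prove the estimate at $y=x$ under the weaker condition $|u-\hat u|\ge2\Delta$.

If $t\ge6$, then $\hat u=1$, and (11) gives the result. Suppose that $t<6$. All relevant times $\tau$ then lie in $[1+t,11+t]\subset[1,17]$.

As a function of $p=p(\tau)$, the quantity $\log\omega_\tau(\ell_x)$ has second derivative at most $-m$. Its maximum over this range is at $\tau=\sigma$. Hence
$$\omega_\tau(\ell_x)\le\omega_\sigma(\ell_x)e^{-cm(\tau-\sigma)^2}.$$
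Also $|\partial_\tau\log\omega_\tau|\le m$ for $\tau\ge1$. Integrating over $[\sigma,\sigma+1/m]$ gives
$$H_t(x)\ge\frac{\omega_\sigma(\ell_x)}{30m}.\tag{12}$$
Together with (9), these estimates imply
$$G_\tau(x)\le\zeta H_t(x)\qquad\text{for }\tau\in[1+t,11+t],\ |\tau-\sigma|\ge\Delta.\tag{13}$$

*Case $u\le\hat u-2\Delta$.* Here $\hat u>1$, so $\sigma=\sigma_x\le3$. Every time that occurs in $H_t^u$ is at most $\sigma-2\Delta$. By (9), (10) and (13),
$$H_t^u(x)\le\zeta H_t(x)+2\zeta\le5\zeta H_t(x).$$

*Case $u\ge\hat u+2\Delta$.* We have $H_t-H_t^u=\mathbb E_V[(g_{t+V}-g_{t+u})\mathbf 1\{V>u\}]$, and every time in this expression is at least $\sigma+2\Delta$. So
$$|H_t(x)-H_t^u(x)|\le\zeta H_t(x)+2\zeta+1-F(t+u).\tag{14}$$
If $\sigma\ge3-\Delta$, then $1-F(t+u)\le\zeta$ by (10).

If $\sigma<3-\Delta$, let $\ell'=\lfloor(m+1)p(\sigma)\rfloor$, which is a mode of $\mathrm{bin}_\sigma$. Then $\ell_x\le\ell'\le r-cm\Delta$. By (8),
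$$\omega_\sigma(\ell_x)\ge\frac{\mathrm{bin}_\sigma(\ell')}{\lambda_{\ell'}}\ge\frac{\zeta^5\gamma^{-cm\Delta}}{2(m+1)}.$$
Thus (12) gives $H_t(x)\ge1/\zeta$, and so $1-F(t+u)\le\zeta H_t(x)$. In both situations, (14) is at most $7\zeta H_t(x)$.

Finally, when $t=0$, the bound $g_u(x)\le5\zeta H_0(x)$ follows from (9), (13) and $F(u)\le\zeta$. ∎

### E.4 Proof of Lemma 4

Let $X_\tau$ be the forward process with densities $g_\tau$. Its generator $\mathcal L$ satisfies $(\mathcal Lf)^2\le\frac m4|\nabla f|^2$. The martingale in Dynkin's formula has predictable quadratic variation $\frac12\int|\nabla f|^2$. For $\tau\in[1,11]$, Cauchy–Schwarz therefore gives
$$\mathbb E(f(X_{11})-f(X_\tau))^2\le Cm\int_1^{11}\mathbb E_{g_t}|\nabla f|^2\,dt=10Cm\,\mathbb E_{H_0}|\nabla f|^2.$$
By Lemma 3(a) and the Poincaré inequality for $U$,
$$\mathbb E(f(X_{11})-\mathbb E_Uf)^2\le2\mathrm{Var}_Uf\le\tfrac12\mathbb E_U|\nabla f|^2\le\mathbb E_{H_0}|\nabla f|^2.$$
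Hence $\mathbb E_{g_\tau}(f-\mathbb E_Uf)^2\le Cm\,\mathbb E_{H_0}|\nabla f|^2$, and the same holds for every translate.

Averaging over the components of $h$ yields $\mathrm{Var}_hf\le(Cm/\beta)\mathbb E_h|\nabla f|^2$. Since $h$ is a mixture of regular densities, it is regular, and
$$\sum_i\mathbb E\,\mathrm{Var}(f\mid x^{-i})\ge\tfrac3{16}\mathbb E_h|\nabla f|^2.$$
This bounds $A_{\rm Var}$, and (F4) bounds $A_{\rm Ent}$. ∎

### E.5 Proof of Proposition 1

By convexity and (F1),
$$\mathrm{Ent}(Pf)\le\frac1d\sum_i\mathrm{Ent}(\mathbb E[f\mid x^{-i}])\le(1-\rho_*^{\rm ent})\,\mathrm{Ent}f.$$
Any start has relative entropy at most $d\log4$ to $q_t$. By Pinsker's inequality, the exact chain has error at most $\sqrt{d\log2}\,(1-\rho_*^{\rm ent})^{L/2}$. This handles (a). It also gives (1), because the TV contraction coefficient of $P^L$ is at most twice its worst-case error.

In case (b), $\chi^2(U\|q_t)\le8$ and $P$ is positive semidefinite. The exact chain therefore has error at most $\sqrt2\,e^{-\rho L}$.

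The corrector flips the chosen coordinate with probability $s/(1+s)$, which is $\frac14$-Lipschitz in $\log s$. Coupling it with the exact chain adds at most $L\eta$ to the error. ∎

### E.6 Proof of Proposition 2

We use a telescoping argument of the type in [3, 7]. Let $\kappa=\varepsilon^2/D_0$, $t_0=\varepsilon/d$ and $t_{j+1}=(1+\kappa)t_j$. Stop at the first grid point $T\ge\log(d/\varepsilon)$, so that $T\le2\log(d/\varepsilon)$. The number of steps is as claimed.

Start from $U$. To pass from $t$ to the preceding grid point $\tau$, draw the coordinates independently from the laws of $X_\tau^i$ given $X_t=x$. With $\lambda=e^{\tau-t}$ and true score $s$, Bayes' rule gives the flip probability
$$\tfrac{1-\lambda}{4}\left[1+s-\lambda^{-1}(1-s)\right].\tag{15}$$

Let $D(t)=\mathrm{KL}(q_t\|U)$. Then
$$I(t):=-D'(t)=\tfrac12\sum_i\mathrm{KL}(q_t\|q_t^{\oplus i}),$$
where $q_t^{\oplus i}$ is the law after flipping coordinate $i$. Noise commutes with flips, so each summand decreases when any coordinates are noised.

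Let $D_i$ be the relative entropy of $(X_\tau^i,X_t^{-i})$ to $U$. Noising coordinate $i$ alone shows that $\sum_i(D_i-D(t))\ge(t-\tau)I(t)$. Writing $\mathsf H$ for Shannon entropy, the expected KL error of one step is
$$\begin{aligned}\sum_i\mathsf H(X_\tau^i\mid X_t)-\mathsf H(X_\tau\mid X_t)&=D(\tau)-D(t)-\sum_i(D_i-D(t))\\&\le(t-\tau)(I(\tau)-I(t)).\end{aligned}$$
Summation by parts bounds the total by $\kappa\int_0^\infty I=\kappa D(0)\le\varepsilon^2$. Initialization adds $D(T)\le de^{-2T}\le\varepsilon^2$ in KL, and early stopping adds at most $\varepsilon$ in TV.

The slope of (15) in $s$ is $\frac12\sinh(t-\tau)$. Using estimated scores and clipping the probabilities to $[0,1]$ therefore adds at most $\frac32d\eta\sinh T\le\varepsilon$ in TV.

Finally, suppose that $q_0$ is regular and warm, with density $h$ and gap at least $\rho$. Then $\mathrm{Var}_{q_0}(\log h)\le(\log3)^2/(4\rho)\le1/(3\rho)$. Also $q_0(h\le2)\ge U(h\le2)/8\ge1/16$. Chebyshev's inequality gives
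$$D(0)=\mathbb E_{q_0}\log h\le\log2+\frac4{\sqrt{3\rho}}\le4\rho^{-1/2}.\qquad∎$$
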